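# Flow Matching at Zero Training Loss: When the Sampler Averages Out Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching learns a velocity field by regression and generates samples by integrating it. Finite-dataset guarantees typically bound the Wasserstein error by the excess regression risk, so they are uninformative when a model fits the label noise and that risk stays large. We determine when such a model still generates the target. The dataset consists of $N$ stored source–target–time triples in dimension $d$. The learned field is any local interpolant of their labels, with its time input multiplied by a factor $1\le\omega\le\sqrt N$. Its training loss is zero, and its excess risk does not vanish when the labels are noisy. We prove that its exact flow is nevertheless consistent for all regular couplings if and only if $\omega\to\infty$, however slowly. At $\omega=N^{1/(d+2)}$ it recovers the population flow map at rate $\widetilde O(N^{-1/(d+2)})$. For bounded $\omega$ it fails already for the independent coupling of two Gaussians, where it does essentially no better than returning the source sample. A coarser solver repairs this failure: $N^\alpha$ Euler steps are consistent for $0<\alpha<1/(d+1)$ and can fail for $\alpha>1/(d+1)$. For inverse-distance weights, the successful and the failing models have the same training loss and the same limiting test loss.

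## 1 Introduction

Many generative models turn noise into data by following a learned dynamical system. In flow matching, the system is an ordinary differential equation whose velocity field is fitted by least squares (Lipman et al., 2023; Liu et al., 2023). A training example is a point on the segment joining a source sample to a target sample, and its label is the velocity of that segment. Many segments pass near each point, so the labels are noisy.

Gaur et al. (2026) analyze training on a stored dataset, in which each source sample, target sample and time is drawn once and then reused. They bound the terminal Wasserstein error through the excess population loss, which they control by uniform convergence over a prescribed class. Their guarantee concerns the exact learned flow, with solver error to be added afterwards.

Storing the triples has a further consequence. The empirical objective involves only $N$ inputs, so a flexible model can drive it to zero by fitting the noise. Its velocity error may then be of constant order at a typical point. The sampler, however, uses the velocity only through its integral along a trajectory. The errors could cancel in this integral. They could also fail to cancel, because they decide where the trajectory goes and how long it stays there. This leads to our central question:

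> *If a velocity field fits a stored flow-matching dataset exactly and its excess risk does not vanish, can its flow still generate the target distribution?*

We answer it for local interpolation rules, and the answer depends on how finely the model resolves time relative to space. If each label acts for too short a time to displace the particle appreciably, the noise integrates to a martingale and averages out. Otherwise, neighboring labels of opposite signs can hold the particle in place.

Our contributions are the following.

- **A necessary and sufficient condition.** The exact flow is consistent for all regular couplings if and only if the time-scaling factor tends to infinity.
- **A rate without velocity consistency.** A suitable scaling gives error $\widetilde O(N^{-1/(d+2)})$ for the flow map, and hence in $W_2$, while the excess risk remains of constant order.
- **A failure that the losses do not detect.** With bounded scaling, the size of the generated samples is bounded independently of the variance of a Gaussian target.
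- **A threshold for the solver.** With bounded scaling, Euler sampling succeeds below $N^{1/(d+1)}$ steps and can fail above that number, at the level of exponents.

### 1.1 Related Work

For a prescribed class, Gaur et al. (2026) obtain dataset size $\widetilde O(\epsilon^{-4})$, and Sahoo et al. (2026) improve the statistical term to $\widetilde O(\epsilon^{-2})$. Gao et al. (2024) study nonparametric rates with one triple per observation, and He et al. (2026) study gradient training of neural velocity fields. These guarantees proceed through an accurate velocity field. Mena et al. (2025) show that integrating a consistent velocity estimate improves its rate. That is the closest precedent for our averaging argument, but our velocity estimate is inconsistent.

Farghly et al. (2026) give obstructions to benign overfitting of the score-matching loss. The preprint arXiv:2612.19301 exhibits small training loss with large terminal error when the dimension is proportional to the sample size. Zhou (2026) shows that Euler sampling can diverge in Wasserstein distance despite an accurate velocity. Our failure occurs in fixed dimension with unlimited data, and it is the coarse solver that succeeds. When noise and time are integrated out of the loss, the exact minimizer returns the training points (see Bertrand et al., 2025). Our exact flow is bi-Lipschitz, so its output has a density.

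In regression, interpolants that average over a growing number of neighbors can be consistent (Belkin et al., 2019). With boundedly many neighbors they keep a constant excess risk (Cover, 1968), called tempered overfitting by Mallinar et al. (2022). Averages of such predictions can still be consistent, as in matching estimators (Abadie and Imbens, 2006). The new difficulty here is that the query points depend on the labels.

We borrow three ideas: averaging of rapidly varying random fields (Khasminskii, 1966), trapping in compressible random flows (Vergassola and Avellaneda, 1997), and coarse-graining of lattice animals (Cox et al., 1993; Martin, 2002). We prove the forms that we need. To our knowledge, neither the consistency result nor the two thresholds were previously known.

## 2 Preliminaries and Problem Formulation

**Couplings and the linear path.** Let $(X_0,X_1)\sim\Gamma$ be a coupling of $\pi_0$ and $\pi_1$ on $\mathbb R^d$, and let $t$ be independent and uniform on $[0,1]$. Write
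$$X_t=(1-t)X_0+tX_1,\qquad V=X_1-X_0,$$
and let $\rho_t$ be the density of $X_t$ at a fixed time $t$.

**Population objective.** The loss $L(u)=\mathbb E|u(X_t,t)-V|^2$ is minimized by the marginal velocity $u^\star(x,t)=\mathbb E[V\mid X_t=x,t]$. With $L^\star=L(u^\star)$,
$$L(u)-L^\star=\mathbb E|u(X_t,t)-u^\star(X_t,t)|^2 .$$

**Empirical objective.** The dataset consists of $N$ independent copies $(X_{0,i},X_{1,i},t_i)$. Let $x_i$ and $V_i$ be their states and labels, and put
$$\widehat L_N(u)=\frac1N\sum_{i=1}^N|u(x_i,t_i)-V_i|^2 .$$
Given all the pairs $(x_i,t_i)$, the residuals $\xi_i=V_i-u^\star(x_i,t_i)$ are independent and centered.

**Samplers.** For a learned field $\widehat u$, the exact sampler solves $\dot Y_t=\widehat u(Y_t,t)$. The $K$-step Euler sampler sets
$$Y_{(j+1)/K}=Y_{j/K}+K^{-1}\widehat u(Y_{j/K},j/K)$$
and is interpolated linearly between steps. In both cases $\widehat\Phi$ is the map $Y_0\mapsto Y_1$, and the generated law is $\widehat\pi_1=\widehat\Phi_\#\pi_0$.

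**Problem statement.** We ask when a field with $\widehat L_N(\widehat u)=0$ is *consistent*, meaning that $W_2(\widehat\pi_1,\pi_1)\to0$ in probability as $N\to\infty$.

Throughout, $D=d+1$ and $\langle x\rangle=1+|x|$. Unless stated otherwise, constants depend on the coupling and on the constants of the interpolation rule, but not on $N$, $\omega$, $K$ or the starting point. The notation $\widetilde O$ also hides powers of $\log N$.

## 3 Our Approach

### 3.1 Assumptions

A coupling is *regular* if the following hold for some $A<\infty$.

**Assumption 3.1 (Tails).** We have $\mathbb E e^{(|X_0|+|X_1|)/A}\le2$. For all $(x,t)$,
$$\mathbb E\big[e^{|V-u^\star(x,t)|/A}\mid X_t=x,t\big]\le2,$$
and $v(x,t)=\mathbb E[|V-u^\star(x,t)|^2\mid X_t=x,t]$ is continuous.

**Assumption 3.2 (Marginal velocity).** For all $x,y,s,t$,
$$|u^\star(x,t)-u^\star(y,s)|\le A|x-y|+A\langle x\rangle|t-s| .$$

**Assumption 3.3 (Path density).** The function $\rho_t(x)$ is positive and $C^1$ on $\mathbb R^d\times[0,1]$, with $|\nabla_{x,t}\log\rho_t(x)|\le A\langle x\rangle^2$.

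Let $\Phi_t$ be the flow of $u^\star$. The pair $(\rho_t,u^\star)$ solves the continuity equation and $u^\star$ is Lipschitz in space, so $\rho_t=(\Phi_t)_\#\pi_0$ (Ambrosio et al., 2008, Proposition 8.1.8). We assume no bound on the Lipschitz constant of the learned field that is uniform in $N$.

These assumptions cover the independent coupling of $\mathcal N(0,I)$ with $X_1=M+G$, where $M$ is bounded and $G$ is an independent nondegenerate centered Gaussian. Finite Gaussian mixtures with a common covariance are examples. Indeed, Gaussian regression gives
$$V=F_tX_t+(I-tF_t)M+G_t,$$
with $F_t$ smooth in $t$ and $G_t$ Gaussian and independent of $(M,X_t)$. The posterior of $M$ given $X_t=x$ is an exponential tilt whose exponent is affine in $x$ and smooth in $t$. Differentiating it, and the Gaussian convolution defining $\rho_t$, gives the stated bounds.

### 3.2 Interpolating Velocity Class

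The model sees $(x,t)$ as the point $z=(x,\omega t)$ of the slab $\Omega=\mathbb R^d\times[0,\omega]$, where $1\le\omega\le\sqrt N$. We use $z$ and $(x,t)$ interchangeably as arguments, and all balls are intersected with $\Omega$. The *inputs* are $z_i=(x_i,\omega t_i)$, and $r_j(z)$ is the distance from $z$ to its $j$-th nearest input.

**Definition 3.4 (Local interpolation rule).** Fix an integer $k\ge1$ and a number $b\ge1$, and let $\mathcal I(z)=\{i:|z-z_i|\le b\,r_k(z)\}$. A local interpolation rule has the form
$$\widehat u(z)=\sum_{i=1}^Nw_i(z)V_i .$$
The weights are nonnegative, sum to one, are Lipschitz in $z$, and depend measurably on the dataset through the inputs only. They satisfy
$$w_i(z_i)=1,\qquad w_i(z)=0\ \text{ if } i\notin\mathcal I(z),\qquad |\nabla w_i(z)|\le\frac{b\,|\mathcal I(z)|}{r_1(z)}\ \text{ a.e.}\tag{1}$$

An example is truncated inverse-distance weighting (Shepard, 1968),
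$$w_i(z)\propto\Big(\frac1{|z-z_i|}-\frac1{2r_k(z)}\Big)_+ .\tag{2}$$
After multiplication by $r_1(z)$, these terms have sum at least $1/2$ and gradients at most $3/r_1(z)$, and they are Lipschitz near each input. Hence (1) holds with $b=12$.

Every such rule is an output of stochastic-gradient training on $\widehat L_N$. For the model $u_\theta=\sum_iw_i\theta_i$, a step of size $1/2$ on sample $i$ sets $\theta_i=V_i$. After $N\log(N/\epsilon)$ uniformly sampled steps, $u_\theta=\widehat u$ with probability at least $1-\epsilon$.

### 3.3 Error Decomposition

The velocity error splits as
$$\widehat u(z)-u^\star(x,t)=\underbrace{\sum_iw_i(z)\big(u^\star(x_i,t_i)-u^\star(x,t)\big)}_{\text{bias}}+\underbrace{\sum_iw_i(z)\xi_i}_{\text{noise}} .\tag{3}$$
By Assumption 3.2,
$$|\text{bias}|\le2Ab\,\langle x\rangle\,r_k(z).\tag{4}$$
The expected number of inputs per unit volume of $\Omega$ is $h^{-D}\rho_t(x)$, where
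$$h=(\omega/N)^{1/D}.$$
Thus the bias is typically of order $h$, whereas the noise is of order one. A label acts over a distance of about $h$ and a time of about $h/\omega$. In that time a particle of unit speed crosses a fraction $1/\omega$ of the label's range. This fraction measures how much a label can influence its own total weight along a trajectory.

### 3.4 Local Geometry of the Dataset

To treat every sequence $\omega\to\infty$, we must control voids, clusters and large residuals along a trajectory without losing a factor of $\log N$.

A set $W\subset\Omega$ of diameter at most $N$ is a *window of mesh $\eta$ and ratio $c_0$* if $N^{-1}\le\eta\le\log^{-3}N$ and
$$\eta^{-D}\le h^{-D}\rho_t(x)\le c_0\eta^{-D}$$
at all points of $\Omega$ within $\eta\log^3N$ of $W$. Give each sample a mark $m_i\ge0$, a fixed function of its triple, such that $\mathbb E[e^{m_i/A'}\mid z_i]\le2$ when $z_i$ is in this neighborhood. The marks are $|\xi_i|$ unless we say otherwise.

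A point $z_0$ is *$\ell$-tame* if:

- **(T1)** $r_k(z)\le\ell\eta/(8b)$ for all $z\in B(z_0,4\ell\eta)$;
- **(T2)** $B(z_0,5\ell\eta)$ contains at most $\ell^{D+1}$ inputs, each with mark at most $\ell$.

Tile $\mathbb R^D$ by half-open cubes of side $\eta$. For each cube $Q$ meeting $W$, fix $z_Q\in Q\cap W$. Set $\ell_0=8D$ and $\bar\ell=\lceil\log^2N\rceil$. Let $\ell_Q$ be the least integer $\ell\in[\ell_0,\bar\ell]$ such that $z_Q$ is tame at every integer level from $\ell$ to $\bar\ell$.

### 3.5 Summary of the Proof Strategy

We first show that all moments of $\ell_Q$ are bounded on average along every curve. For consistency, we reveal labels in the order in which the trajectory meets them, and we replace the total weight of each label by a quantity known before it is revealed. For inconsistency, we show that a curve cannot travel far in a noisy direction without meeting a cluster of labels that points backwards.

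## 4 Theoretical Results

In this section $\widehat u$ is any local interpolation rule and $1\le\omega=\omega_N\le\sqrt N$. We first record what the losses show.

**Proposition 4.1 (Training and test loss).** For a regular coupling, $\widehat L_N(\widehat u)=0$ and
$$(1+c)L^\star\le\liminf_N\mathbb EL(\widehat u)\le\limsup_N\mathbb EL(\widehat u)\le2L^\star,$$
where $c=c(d,k,b)>0$. For the weights (2), $\mathbb EL(\widehat u)\to(1+c_{d,k})L^\star$, with $c_{d,k}>0$ independent of the sequence $\omega_N$.

**Theorem 4.2 (Generation at zero training loss).** For a regular coupling, put
$$\mathfrak E=\mathbb E\int|\widehat\Phi(x)-\Phi_1(x)|^2\,d\pi_0(x),$$
so that $\mathbb EW_2^2(\widehat\pi_1,\pi_1)\le\mathfrak E$. For all large $N$, the exact sampler satisfies
$$\mathfrak E\le C\,\frac{\log^2(2\omega)}{\omega^2}+C\Big(\frac\omega N\Big)^{2/(d+1)}\log^CN,\tag{5}$$
and the $K$-step Euler sampler satisfies
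$$\mathfrak E\le C\left[\frac1K+\frac{K^{d+1}}{N\omega^d}+\Big(\frac\omega N\Big)^{2/(d+1)}\right]\log^CN.\tag{6}$$

**Theorem 4.3 (Failure for bounded time scaling).** Let $\Gamma$ be the independent coupling of
$$\pi_0=\mathcal N(0,I),\qquad\pi_1=\mathcal N\big(0,\operatorname{diag}(\sigma^2,1,\dots,1)\big),\qquad\sigma\ge1 .$$
Suppose $\omega\le\bar\omega$ for a constant $\bar\omega$. Use the exact sampler, or the Euler sampler with $K\ge N^\alpha$ for a fixed $\alpha>1/(d+1)$.

For every $R$ there is $R'=R'(R,d,k,b,\bar\omega)$, **independent of $\sigma$**, such that for every fixed $\sigma$,
$$\mathbb P\Big(\sup_{|x|\le R}|\widehat\Phi(x)|\le R'\Big)\to1 .$$
Consequently, for every $\epsilon>0$ and every sufficiently large fixed $\sigma$,
$$\mathbb P\big(W_2(\widehat\pi_1,\pi_1)\ge(1-\epsilon)\sigma\big)\to1 .$$

For comparison, $W_2(\pi_0,\pi_1)=\sigma-1$.

**Corollary 4.4 (Thresholds).**

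1. The exact sampler is consistent for every regular coupling if and only if $\omega_N\to\infty$.
2. For $\omega_N=N^{1/(d+2)}$, the exact sampler has $\mathbb EW_2(\widehat\pi_1,\pi_1)=\widetilde O(N^{-1/(d+2)})$.
3. For bounded $\omega_N$ and $K=\lceil N^\alpha\rceil$, the Euler sampler is consistent for every regular coupling if $0<\alpha<1/(d+1)$. It is inconsistent for some regular coupling if $\alpha>1/(d+1)$.

*Proof.* Substitute into (5) and (6) for the positive statements. The negative statements follow from Theorem 4.3, applied in part 1 along a subsequence on which $\omega_N$ is bounded. ∎

**Remark 4.5 (The rate).** The minimax root-mean-square rate for a general Lipschitz regression function of $d+1$ variables is $N^{-1/(d+3)}$ (Stone, 1982). Part 2 is faster than the result of inserting that rate into a stability bound. We do not claim that it is minimax for estimating $\pi_1$.

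**Remark 4.6 (Validation and solver error).** For the weights (2), the choices $\omega=1$ and $\omega=N^{1/(d+2)}$ have equal training loss and equal limiting test loss. On the example of Theorem 4.3 with large $\sigma$, only the second has a consistent exact flow. With $\omega=1$, a single learned field succeeds under a coarse solver and fails under an exact one. An analysis that adds solver error to the error of the exact flow cannot detect this.

The theorems follow from three lemmas.

**Lemma 4.7 (Regularity along all curves).** Let $W$ be a window and let $N$ be large. With probability at least $1-N^{-4}$, every $z_Q$ is $\bar\ell$-tame and the following holds. For every $q\ge1$ and every continuous curve in $W$, the set $\mathcal A$ of cubes that it visits satisfies
$$\sum_{Q\in\mathcal A}\ell_Q^{\,q}\le C_q\big(|\mathcal A|+\log^{C_q}N\big).\tag{7}$$
The constants depend only on $q,d,k,b,A',c_0$.

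**Lemma 4.8 (Averaging).** For a regular coupling there are constants $c_1,C_\ast$ with the following property. Put $\eta_x=h(c_1/\rho_0(x))^{1/D}$ and
$$\mathcal G=\{x:|x|\le\log^2N,\ \eta_x\le\log^{-C_\ast}N\},\qquad e(x)=\min\{\langle x\rangle^{-2},|\widehat\Phi(x)-\Phi_1(x)|\}.$$
For large $N$ and $x\in\mathcal G$:

(a) the exact sampler has $\mathbb Ee(x)^2\le C\langle x\rangle^4\log^2(2\omega)/\omega^2+\widetilde O(\eta_x^2)$;

(b) if $\bar\ell\eta_x\le\omega/K$, the Euler sampler has $\mathbb Ee(x)^2=\widetilde O(1/K+\eta_x^2)$.

For the last lemma, fix $\gamma>0$. A *fine path* is a Lipschitz curve $Y$ such that, for almost every $t$, $\dot Y_t=\widehat u(z')$ for some $z'\in\Omega$ within $hN^{-\gamma}$ of $(Y_t,\omega t)$. Exact trajectories are fine paths. Write $V=(V^1,V^\perp)$ for the first coordinate and the remaining ones.

**Lemma 4.9 (Speed limits).** Consider a regular coupling. For large $N$, each statement below holds with probability at least $1-N^{-3}$, simultaneously for all fine paths.

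(a) Fix $t_0\in[0,1]$. Suppose that, for all $y$ and all $t\ge t_0/2$,
$$|u^\star(y,t)|\le A'\langle y\rangle,\qquad\mathbb E[e^{|V-u^\star(y,t)|/A'}\mid X_t=y,t]\le2 .$$
If $\langle Y_{t_0}\rangle\le\log^{1/4}N$, then $\langle Y_1\rangle\le C\langle Y_{t_0}\rangle$, where $C=C(d,k,b,A')$.

(b) Fix $R,p>0$. Suppose that, for $|y|\le R+2$, all $t$ and both signs,
$$\mathbb P(\pm V^1>0\mid X_t=y,t)\ge p,\qquad\mathbb E[e^{|V^\perp|/A'}\mid X_t=y,t]\le2 .$$
If $|Y_0|\le R$, then $|Y_t|\le R+1$ for all $t\le c/\omega$, where $c=c(d,k,b,A',p)\in(0,1]$.

The required size of $N$ may depend on the coupling. The constant in (b) does not depend on the magnitude of $V^1$.

*Proof sketch of Theorems 4.2 and 4.3.* For Theorem 4.2, we remove the truncation in Lemma 4.8 using an a priori bound on $\widehat\Phi$, and integrate over $x$. In Theorem 4.3, the true flow performs its large expansion near time zero. Lemma 4.9(b) confines the learned flow during that period, and Lemma 4.9(a) prevents it from catching up later. The lemmas are proved in Appendices A–C, and the full arguments are in Appendix D.

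## 5 Conclusion

On a stored dataset, a velocity field can overfit in the regression sense and still generate the target. For local interpolants, the outcome is decided by the scaling of the time input and by the solver, while the limiting losses can be identical in the two cases.

Several questions remain open. Our theorems do not cover multilayer perceptrons or minimum-norm kernel interpolants, whose dependence on the labels is nonlocal. We have not identified the limiting flow at fixed $\omega$, or treated the critical Euler exponent $\alpha=1/(d+1)$. Finally, our constants depend on the dimension, and a different picture may hold when $d$ grows with $N$.

## References

- Abadie, A. and Imbens, G. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74.
- Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.
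- Belkin, M., Rakhlin, A. and Tsybakov, A. (2019). Does data interpolation contradict statistical optimality? *AISTATS*.
- Bertrand, Q., Gagneux, A., Massias, M. and Emonet, R. (2025). On the closed-form of flow matching: generalization does not arise from target stochasticity. arXiv:2506.03719.
- Cover, T. (1968). Estimation by the nearest neighbor rule. *IEEE Trans. Inform. Theory* 14.
- Cox, J. T., Gandolfi, A., Griffin, P. and Kesten, H. (1993). Greedy lattice animals I: upper bounds. *Ann. Appl. Probab.* 3.
- Farghly, T., Dupuis, B., Durmus, A. and Şimşekli, U. (2026). Benign overfitting does not occur in diffusion models. arXiv:2607.02671.
- Gao, Y., Huang, J., Jiao, Y. and Zheng, S. (2024). Gaussian-channel regularity and distribution learning with flow matching. arXiv:2404.00551.
- Gaur, M., Trivedi, P., Aeron, S., Bedi, A. S., Atia, G. K. and Aggarwal, V. (2026). Generative modeling with continuous flows: sample complexity of flow matching. arXiv:2611.01559.
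- *Gradient-descent based convergence, error analysis, and sampling guarantees for flow matching in deep ReLU networks* (2026). arXiv:2612.19301.
- He, Y., Yin, Q., Cao, Y., Fan, J. and Liu, H. (2026). A theory on flow matching with neural networks. arXiv:2606.10089.
- Khasminskii, R. (1966). On stochastic processes defined by differential equations with a small parameter. *Theory Probab. Appl.* 11.
- Lipman, Y., Chen, R., Ben-Hamu, H., Nickel, M. and Le, M. (2023). Flow matching for generative modeling. *ICLR*.
- Liu, X., Gong, C. and Liu, Q. (2023). Flow straight and fast: learning to generate and transfer data with rectified flow. *ICLR*.
- Mallinar, N. et al. (2022). Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*.
- Martin, J. (2002). Linear growth for greedy lattice animals. *Stochastic Process. Appl.* 98.
- Mena, G., Kuchibhotla, A. K. and Wasserman, L. (2025). Statistical properties of rectified flow. arXiv:2511.03193.
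- Sahoo, H. K., Gaur, M. and Aggarwal, V. (2026). Fast statistical rates for flow matching without curvature assumptions. arXiv:2601.20250.
- Shepard, D. (1968). A two-dimensional interpolation function for irregularly-spaced data. *Proc. ACM National Conference*.
- Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- Vergassola, M. and Avellaneda, M. (1997). Scalar transport in compressible flow. *Physica D* 106.
- Zhou, Y. (2026). Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.

## Appendix A. Proof of Lemma 4.7

First let the number of samples be Poisson with mean $N$. It equals $N$ with probability at least $1/(e\sqrt N)$. It therefore suffices to obtain failure probability $N^{-5}$ in the Poisson model.

Fix $\ell_0\le\ell\le\bar\ell$. Cover $B(z_Q,4\ell\eta)$ by a bounded number of balls of radius $\ell\eta/(16b)$ centered in it. Condition (T1) holds if each of these contains $k$ inputs. At least half of each ball lies in the slab, so its count is Poisson with mean $\mu\ge c\ell^D$. This count is below $k$ with probability at most $2^ke^{-\mu/2}$.

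The count in $B(z_Q,5\ell\eta)$ has mean at most $C\ell^D$, so it exceeds $\ell^{D+1}$ with probability at most $\exp(C\ell^D-\ell^{D+1})$. The expected number of marks above $\ell$ in this ball is at most $C\ell^De^{-\ell/A'}$. Hence
$$\mathbb P(z_Q\text{ is not }\ell\text{-tame})\le Ce^{-c\ell}.$$
At most $(N^2+2)^D$ cubes meet $W$. For large $N$, all the $z_Q$ are therefore $\bar\ell$-tame, except with probability $N^{-6}$.

Tameness at level $\ell$ depends only on the samples in $B(z_Q,5\ell\eta)$. Apply Lemma E.1 at each level, with $m=10\ell+2$ and $\epsilon=N^{-6}$. The cubes visited by a continuous curve form a connected set, so
$$\#\{Q\in\mathcal A:z_Q\text{ is not }\ell\text{-tame}\}\le C\ell^D\big(e^{-c\ell}|\mathcal A|+\log N\big).$$
If $\ell_Q=\ell+1>\ell_0$, then $z_Q$ is not $\ell$-tame. Multiplying by $(\ell+1)^q$ and summing over $\ell<\bar\ell$ gives (7). The total failure probability is at most $N^{-5}$. ∎

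We record three deterministic consequences. Let $I_Q$ index the inputs in $B(z_Q,5\ell_Q\eta)$, and put $\tau=\eta/\omega$.

**(P1)** If $z\in B(z_Q,4\ell_Q\eta)$, then $\mathcal I(z)\subset I_Q$. Moreover $|I_Q|\le\ell_Q^{D+1}$, and the marks in $I_Q$ are at most $\ell_Q$. This is immediate from (T1) and (T2).

**(P2)** Suppose $i\in\mathcal I(z)$ for some $z\in Q\cap\Omega$. Then $i\notin\mathcal I(z')$ whenever $z'\in W\cup B(z_Q,4\bar\ell\eta)$ and $|z'-z_Q|\ge\ell_Q\eta$.

To see this, note that $|z_i-z_Q|\le\ell_Q\eta/8+\sqrt D\eta\le\ell_Q\eta/4$. Put $\ell'=\min\{\bar\ell,\lfloor|z'-z_Q|/\eta\rfloor\}\ge\ell_Q$, so that $|z'-z_i|\ge3\ell'\eta/4$. On the other hand, $b\,r_k(z')\le\ell'\eta/8$. For $z'\in B(z_Q,4\bar\ell\eta)$ this is (T1) for $z_Q$ at level $\ell'$. For other $z'\in W$ it is (T1) for the cube of $z'$ at level $\bar\ell$.

**(P3)** A curve $(Y_r,\omega r)$, $s\le r\le t$, spends time at most $\tau$ in each cube. If $\lambda=\int_s^t|\dot Y|$, it visits at most $C\big(1+(\omega(t-s)+\lambda)/\eta\big)$ cubes.

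## Appendix B. Proof of Lemma 4.8

**Step 1: A window around the true trajectory.** Put $Z_t=\Phi_t(x)$ and $\delta=\langle x\rangle^{-2}$, and let
$$W=\{(y,\omega t):|y-Z_t|\le\delta,\ 0\le t\le1\}.$$
Assumption 3.2 gives $\langle Z_t\rangle+|\dot Z_t|\le C\langle x\rangle$. The map $\Phi_t$ is $e^A$-bi-Lipschitz and transports $\rho_0$ to $\rho_t$, so $\rho_t(Z_t)/\rho_0(x)\in[e^{-dA},e^{dA}]$. By Assumption 3.3, there is $c_1$ such that the density lies between $\rho_0(x)/c_1$ and $c_1\rho_0(x)$ within distance $\delta$ of $W$.

Since $\rho_0$ integrates to one, this also gives $\rho_0(x)\le C\delta^{-d}$, and hence $\eta_x\ge1/N$. If $C_\ast\ge8$, then $\eta_x\log^3N\le\delta$. Thus $W$ is a window of mesh $\eta=\eta_x$ and ratio $c_1^2$. We enlarge $C_\ast$ so that $\eta\log^{C_q}N\le1$ for $q=3D+6$.

Let $\mathcal E$ be the event of Lemma 4.7. Its complement contributes at most $N^{-4}\le\eta^2$ to $\mathbb Ee(x)^2$. On $\mathcal E$, the bias is $\widetilde O(\eta)$ throughout $W$, by (4).

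**Step 2: Moments along the learned trajectory.** Let $Y$ be the exact trajectory from $x$. Let $S$ be the first time at which $|Y_t-Z_t|=\delta$, or $S=1$ if there is none. Let $\mathcal A$ be the set of cubes visited up to time $S$, and let $\lambda=\int_0^S|\dot Y|$. On $\mathcal E$, (7) and (P3) give
$$\tau\sum_{Q\in\mathcal A}\ell_Q^{3D+6}\le C(1+\lambda).$$
By (P1), the speed in $Q$ is at most $C\langle x\rangle+\ell_Q$. Cauchy–Schwarz then gives
$$\lambda\le C\langle x\rangle+\Big(\tau\sum_{Q\in\mathcal A}\ell_Q^2\Big)^{1/2}\le C\langle x\rangle+C\sqrt{1+\lambda}.$$
Hence $\lambda\le C\langle x\rangle$ and
$$\tau\sum_{Q\in\mathcal A}\ell_Q^{3D+6}\le C\langle x\rangle .\tag{8}$$

**Step 3: A martingale.** Condition on all the inputs. We do not condition on $\mathcal E$ in this construction. Let $\zeta_i$ be the first time at which $i\in\mathcal I(Y_t,t)$, with $\zeta_i=\infty$ if this never happens. The set $\{z:i\in\mathcal I(z)\}$ is closed.

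Begin by revealing the labels in $\mathcal I(x,0)$. By uniqueness for the ODE, the revealed labels determine $Y$ up to the first time at which $\mathcal I(Y_t,t)$ contains an unrevealed index. Reveal the new labels one at a time and continue. In this procedure the next index $i$, the time $\zeta_i$ and the path up to $\zeta_i$ are known before $V_i$ is revealed. So is
$$a_i=\mathbf 1\{\zeta_i\le S\}\int_{\zeta_i}^{\min\{1,\,\zeta_i+3\bar\ell\tau\}}w_i(Y_{\zeta_i},r)\,dr .$$
This is the weight that the label would receive if the particle stopped on first contact.

The partial sums of $a_i\xi_i$, in order of revelation, therefore form a martingale. Let $M^\ast$ be its maximal norm. On $\mathcal E$, at most $\sum_{Q\in\mathcal A}|I_Q|\le C\langle x\rangle/\tau$ indices have $\zeta_i\le S$. Off $\mathcal E$ there are at most $N$. Since $a_i\le3\bar\ell\tau$ and the residuals have bounded conditional second moments, Doob's inequality gives
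$$\mathbb E(M^\ast)^2\le C\,\mathbb E\sum_ia_i^2=\widetilde O(\tau).\tag{9}$$

**Step 4: Comparison with the true weights.** Work on $\mathcal E$, fix $t\le S$, and put $\beta=\log(2\omega)/\omega$. Consider an index with $\zeta_i\le t-2\bar\ell\tau$. Let $Q$ be the cube occupied at time $\zeta_i$, and put $\ell=\ell_Q$. We claim that
$$\Big|\int_0^tw_i(Y_r,r)\,dr-a_i\Big|\le C\langle x\rangle\,\ell^{2D+4}\,\tau\beta .\tag{10}$$

By (P2), both integrands vanish outside $J=[\zeta_i,\zeta_i+2\ell\tau]$. By (P1), $|\widehat u|\le\nu:=C\langle x\rangle\ell$ on $B(z_Q,4\ell\eta)$, where we take $\nu\ge1$. If $\nu>\omega/4$, the left side of (10) is at most $2\ell\tau\le8\ell\nu\tau/\omega$, which suffices.

Suppose that $\nu\le\omega/4$. During $J$ the path remains in $B(z_Q,3\ell\eta)$, and
$$|Y_r-Y_{\zeta_i}|\le\varepsilon:=2\ell\nu\tau\le\ell\eta/2 .$$
Write $\bar z=(Y_{\zeta_i},\omega r)$. If $r_1(\bar z)\ge2\varepsilon$, we apply the gradient bound (1) on $B(\bar z,\varepsilon)$. Otherwise we use $0\le w_i\le1$. In both cases,
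$$|w_i(Y_r,r)-w_i(Y_{\zeta_i},r)|\le2b\,\ell^{D+1}\min\Big\{1,\frac\varepsilon{r_1(\bar z)}\Big\}\le2b\,\ell^{D+1}\sum_{j\in I_Q}\min\Big\{1,\frac\varepsilon{\omega|r-t_j|}\Big\}.$$
The last step holds because the input nearest to $\bar z$ belongs to $I_Q$. The integral of each summand over $J$ is at most
$$\frac{2\varepsilon}\omega\Big(1+\log\frac{\ell\tau\omega}\varepsilon\Big)\le C\varepsilon\beta .$$
There are at most $\ell^{D+1}$ summands, which proves (10).

Each cube $Q$ is the place of first contact for at most $\ell_Q^{D+1}$ indices, and these have $|\xi_i|\le\ell_Q$. By (8), the errors (10), weighted by $|\xi_i|$, sum to at most $C\langle x\rangle^2\beta$.

It remains to consider $t-2\bar\ell\tau<\zeta_i\le t$. The speed is $\widetilde O(1)$, so the path visits $\widetilde O(1)$ cubes in this period. There are thus $\widetilde O(1)$ such indices, each contributing an error $\widetilde O(\tau)$. Altogether,
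$$\sup_{t\le S}\Big|\int_0^t\sum_iw_i(Y_r,r)\xi_i\,dr\Big|\le M^\ast+C\langle x\rangle^2\beta+\widetilde O(\tau).$$

**Step 5: Proof of (a).** Insert (3) into the equation for $Y-Z$ and apply Gronwall's inequality, using only the Lipschitz constant of $u^\star$. On $\mathcal E$,
$$e(x)\le\sup_{t\le S}|Y_t-Z_t|\le CM^\ast+C\langle x\rangle^2\beta+\widetilde O(\eta).$$
Now use (9) and $\widetilde O(\eta/\omega)\le\omega^{-2}+\widetilde O(\eta^2)$.

**Step 6: Proof of (b).** Condition on inputs for which (T1) holds at level $\bar\ell$ for every $z_Q$. These have probability at least $1-N^{-4}$. At a point of $W$ with time $j/K$, the field uses only labels with
$$|t_i-j/K|\le\bar\ell\tau/8\le1/(8K).$$
These sets of labels are disjoint for different $j$.

Let $S$ now be the first index $j$ with $|Y_{j/K}-Z_{j/K}|>\delta$, or $S=K$ if there is none. By induction, the iterates up to index $\min\{j,S\}$ depend only on labels with $t_i<(j-\frac12)/K$. Hence the vectors
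$$\mathbf 1\{j<S\}\sum_iw_i(Y_{j/K},j/K)\,\xi_i$$
are martingale differences with bounded second moments. By Doob's inequality, their largest partial sum, divided by $K$, has second moment at most $C/K$.

Before index $S$ the bias is $\widetilde O(\eta)$. The local Euler error of $Z$ is at most $C\langle x\rangle/K^2$, by Assumption 3.2. The discrete Gronwall inequality gives
$$\mathbb E\max_{j\le S}|Y_{j/K}-Z_{j/K}|^2=\widetilde O(1/K+\eta^2).$$
This maximum dominates $e(x)^2$. ∎

## Appendix C. Proof of Lemma 4.9

**Step 1: Reduction to small boxes.** Put $a=1/\log N$ and tile $(y,t)$-space by cubes of side $a$. Keep those meeting $\{|y|\le\log^{0.3}N,\ t_0\le t\le1\}$ in case (a), or $\{|y|\le R+1,\ 0\le t\le1\}$ in case (b). A *box* is a kept cube, enlarged threefold about its center and restricted to $0\le t\le1$. There are $\widetilde O(1)$ boxes.

By Assumption 3.3, on the $a$-neighborhood of a box we have $|\log\rho|=O(\log^{0.9}N)$, and $\log\rho$ varies by $o(1)$. For large $N$, the image of each box in $\Omega$ is therefore a window of **ratio 2** and mesh $\eta=hN^{o(1)}$. The hypotheses of the lemma hold on its neighborhood, and $hN^{-\gamma}\le\eta$. Because the ratio is 2, the constants below do not depend on the density.

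We will show that a fine path which stays in one box during $[s,t]$ satisfies
$$|Y_t-Y_s|\le\nu(t-s)+a/2,\tag{11}$$
with $\nu=C\langle Y_s\rangle$ in case (a) and $\nu=C\omega$ in case (b), where $C\ge1$.

Assume (11). Cut the path each time it has moved distance $a$, or time $a$ has elapsed, since the previous cut. Each piece that starts in a kept cube lies in one box. On a completed piece the displacement is at most $2\nu$ times the duration. This follows from (11) if the displacement is $a$, and is trivial if the duration is $a$. The final, incomplete piece has displacement at most $a$.

In case (a), induction gives $\langle Y_s\rangle\le e^{2C}\langle Y_{t_0}\rangle$ at all cut times. In case (b), it gives $|Y_t-Y_0|\le2C\omega t+a\le1$ for $t\le1/(4C\omega)$. These bounds keep the path in the covered region, and both conclusions follow.

**Step 2: Walls.** For case (b), we bound the number $n$ of $\eta$-cubes visited during $[s,t]$ without using the speed in the first coordinate. With $\lambda^\perp=\int_s^t|\dot Y^\perp|$, we claim that
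$$n\le C_1\Big(\frac{\omega(t-s)+\lambda^\perp}\eta+\log N\Big),\qquad C_1=C_1(d,k,b,p),\tag{12}$$
for all fine paths in a given box, except with probability $N^{-4}$. As in Appendix A, we may work in the Poisson model.

Call a point $z_0$ a *positive wall* if it satisfies (T1) at level $\ell_0$ and all inputs in $B(z_0,5\ell_0\eta)$ have $V_i^1>0$. Then $\widehat u^1>0$ throughout $B(z_0,4\ell_0\eta)$. Negative walls are defined in the same way.

A given point near the window is a wall of a given sign with probability at least some $p_1(d,k,b,p)>0$. Indeed, the samples with that sign and the remaining samples form independent Poisson processes. The first has intensity at least $p\eta^{-D}$, so with probability bounded below it puts $k$ inputs in each of the boundedly many covering balls of Appendix A. The second has intensity at most $2\eta^{-D}$, so with probability bounded below it avoids $B(z_0,5\ell_0\eta)$.

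Group the cubes into *bricks*, each consisting of $H\ge2$ consecutive cubes in the direction $e_1$. For each brick $P$ meeting the window, fix a point $z_P$ in the intersection. Call $P$ *sealed* if, for some integers $j,j'\in[2H,3H]$, the point $z_P+j\eta e_1$ is a negative wall and $z_P-j'\eta e_1$ is a positive wall.

Wall events at points more than $10\ell_0\eta$ apart are independent. So a brick is unsealed with probability at most $2(1-p_1)^{cH}$. On the lattice of bricks, these events satisfy the independence condition of Lemma E.1 with $m=10\ell_0+8$, whatever $H$ is. We can therefore fix $H=H(d,k,b,p)$ so that, except with probability $N^{-6}$, every connected set $\mathcal P$ of bricks contains at most
$$|\mathcal P|/2+C\log N$$
unsealed bricks.

Split $[s,t]$ into $J\le1+(\omega(t-s)+\lambda^\perp)/\eta$ intervals, on each of which $(Y^\perp_r,\omega r)$ travels a distance at most $\eta$. Suppose that the path is in a sealed brick $P$ at some time in one of these intervals. For the rest of that interval it stays within $(\sqrt D+1)\eta$ of the line $z_P+\mathbb Re_1$. Whenever its first coordinate is within $\eta$ of that of one of the two walls, its velocity is evaluated within $(\sqrt D+3)\eta\le4\ell_0\eta$ of the wall. The first component of the velocity then points back towards $P$. Hence the path cannot pass either wall during this interval.

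It follows that at most $C_D$ sealed bricks are visited in each interval. The set $\mathcal P$ of all visited bricks is connected, so
$$|\mathcal P|\le C_DJ+|\mathcal P|/2+C\log N .$$
Since $n\le H|\mathcal P|$, this proves (12).

**Step 3: Proof of (11).** In case (a), use the marks $|\xi_i|$, and set $\lambda=\int_s^t|\dot Y|$ and $U=C\langle Y_s\rangle$. In case (b), use the marks $|V_i^\perp|$, and set $\lambda=\lambda^\perp$ and $U=0$.

By (P1), while the path is in $Q$ the integrand of $\lambda$ is at most $U+\ell_Q\le U+M+\ell_Q^2/M$, for any $M>0$. Lemma 4.7 gives
$$\lambda\le(U+M)(t-s)+\frac CM\,\tau\,(n+\log^CN).$$
By (P3) in case (a), and by (12) in case (b),
$$\tau n\le C(t-s+\lambda+\eta\log N).$$
Choosing $M$ to be a large constant and absorbing $\lambda$ yields
$$\lambda\le C(1+U)(t-s)+\widetilde O(\eta).$$

In case (a) this bounds $|Y_t-Y_s|$ directly. In case (b), substituting it into (12) gives
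$$|Y_t-Y_s|\le\sqrt D\,\eta n\le C\omega(t-s)+\widetilde O(\eta).$$
Finally, $\eta\le N^{-1/(2D)+o(1)}$, so the remainder is at most $a/2$ for large $N$. A union bound over the boxes completes the proof. ∎

## Appendix D. Additional Details for the Main Results

**Proof of Theorem 4.2.** Put $V^\ast=\max_i|V_i|$. By Assumption 3.1, $V^\ast\le C\log N$ with probability at least $1-N^{-3}$, and $\mathbb E(V^\ast)^4=O(\log^4N)$. Since $|\widehat u|\le V^\ast$, both samplers always satisfy
$$|\widehat\Phi(x)-\Phi_1(x)|\le C\langle x\rangle+V^\ast .\tag{13}$$
By Cauchy–Schwarz, an event of probability $O(N^{-3})$ contributes $\widetilde O(N^{-3/2})$ to $\mathfrak E$. This is $\widetilde O(h^2)$, because $h^2\ge1/N$.

The region $|x|>\log^2N$ contributes $O(1/N)$, by (13) and the tails of $\pi_0$. Its complement has volume $\widetilde O(1)$. The inequality $\eta_x>s$ means $\rho_0(x)<c_1(h/s)^D$, and $\rho_0^{1-2/D}\le1+\rho_0$. Therefore
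$$\pi_0\{|x|\le\log^2N,\ \eta_x>s\}=\widetilde O\big((h/s)^D\big),\qquad\int_{|x|\le\log^2N}\eta_x^2\,d\pi_0=\widetilde O(h^2).\tag{14}$$
In particular, the complement of $\mathcal G$ contributes $\widetilde O(h^D)$, which is $\widetilde O(h^2)$.

For the exact sampler, apply Lemma 4.9(a) with $t_0=0$ when $\langle x\rangle\le\log^{1/4}N$, and apply (13) otherwise. Outside an event of probability $O(N^{-3})$, this gives $|\widehat\Phi(x)-\Phi_1(x)|\le C\langle x\rangle^4$ for all $x$, and thus
$$|\widehat\Phi(x)-\Phi_1(x)|\le C\langle x\rangle^6e(x).$$
Integrate Lemma 4.8(a) over $\mathcal G$. Since $\int\langle x\rangle^{16}d\pi_0<\infty$, the bounds (14) give (5).

For the Euler sampler, also discard the points with $\eta_x>\omega/(K\bar\ell)$. By (13) and (14), they contribute
$$\widetilde O\big((Kh/\omega)^D\big)=\widetilde O\big(K^{d+1}/(N\omega^d)\big).$$
On $\mathcal G$, when $V^\ast\le C\log N$, (13) gives $|\widehat\Phi(x)-\Phi_1(x)|=\widetilde O(e(x))$. Lemma 4.8(b) and (14) now give (6). ∎

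**Proof of Theorem 4.3.** The coordinates are independent. Put $s_t^2=(1-t)^2+t^2\sigma^2$ and $c_t=t\sigma^2-(1-t)$. Then $(1+\sigma^2)s_t^2-c_t^2=\sigma^2$, and Gaussian conditioning gives
$$V^1\mid(X_t=y,t)\ \sim\ \mathcal N\Big(\frac{c_ty^1}{s_t^2},\ \frac{\sigma^2}{s_t^2}\Big).$$
The other coordinates obey the same formula with $\sigma=1$.

The identity above implies $|c_t|\le\sqrt2\,\sigma s_t$. So the conditional mean of $V^1$ is at most $\sqrt2|y|$ conditional standard deviations from zero, for every $t$ and $\sigma$. On $|y|\le R+2$, both signs therefore have probability at least some $p(R)>0$. The conditional law of $V^\perp$ does not involve $\sigma$. Hence Lemma 4.9(b) applies with constants independent of $\sigma$. With high probability, every fine path with $|Y_0|\le R$ has $|Y_{t_0}|\le R+1$ at $t_0=c/\bar\omega$.

For $t\ge t_0/2$, every conditional standard deviation is at most $1/t\le2/t_0$, and $|u^\star(y,t)|\le2\sqrt2|y|/t_0$. So Lemma 4.9(a) also applies with constants independent of $\sigma$. It gives $|Y_1|\le R'$.

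This covers the exact sampler. For the Euler sampler, fix $0<\gamma<\alpha-1/D$. When $V^\ast\le C\log N$, one step has length at most $(\bar\omega+C\log N)/K\le hN^{-\gamma}$ in $\Omega$, for large $N$. Every Euler polygon is then a fine path. This proves the first claim.

For the second claim, choose $R$ with $\pi_0(|x|>R)\le\epsilon'$. On the event of the first claim, take any coupling $(Y,X_1)$ of $\widehat\pi_1$ and $\pi_1$, and let $E=\{|Y|\le R'\}$. Then $\mathbb P(E^c)\le\epsilon'$, so $\mathbb E[(X_1^1)^2\mathbf 1_{E^c}]\le\sigma^2\sqrt{3\epsilon'}$. Hence
$$\|X_1-Y\|_{L^2}\ge\|X_1^1\mathbf 1_E\|_{L^2}-R'\ge\sigma\big(1-\sqrt{3\epsilon'}\big)^{1/2}-R' .$$
Choose $\epsilon'$ small and then $\sigma$ large. ∎

**Proof of Proposition 4.1.** The training loss vanishes by (1). By (3), at a test point $z$,
$$\mathbb E\big[|\widehat u(z)-u^\star(x,t)|^2\mid\text{inputs}\big]=|\text{bias}|^2+\sum_iw_i(z)^2\,v(x_i,t_i).$$

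We first show that the bias vanishes in mean square. Partition $\{|x|\le\log^2N\}\times[0,\omega]$ into $\widetilde O(\omega h^{-D/2})$ cells of diameter at most $\sqrt h$. A test point in this region with $r_k(z)>\sqrt h$ lies in a cell containing at most $k$ of the $N+1$ test and training points. These points are exchangeable, so $\mathbb P(r_k(z)>\sqrt h)=\widetilde O(h^{D/2})$. Off this event, (4) bounds the mean squared bias by $O(h)$. The bias is always at most $C(\langle x\rangle+\max_i|x_i|)$, whose fourth moment is $\widetilde O(1)$. By Cauchy–Schwarz, the exceptional event contributes $\widetilde O(h^{D/4})\to0$.

Now fix $(x,t)$ with $0<t<1$. Center the inputs at $z$ and rescale them by $h\rho_t(x)^{-1/D}$. By continuity of $\rho$ and Poisson approximation, they converge to a unit-rate Poisson process on $\mathbb R^D$, in total variation on every bounded set. Hence $r_k(z)\to0$ in probability, and $|\mathcal I(z)|$ converges in law to a finite variable $\mathsf n$ whose law depends only on $d,k,b$.

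We have $1/|\mathcal I(z)|\le\sum_iw_i(z)^2\le1$, and $v$ is bounded and continuous. So the limit points of the expected variance term lie between $v(x,t)\,\mathbb E[1/\mathsf n]$ and $v(x,t)$. For the weights (2), $\sum_iw_i(z)^2$ is a scale-invariant function of the nearby inputs. Its expectation therefore converges to its value $c_{d,k}>0$ under the Poisson process. Integrating over $(x,t)$, using boundedness and $\mathbb Ev(X_t,t)=L^\star$, proves the proposition. ∎

## Appendix E. Supplementary Lemma

Two points of $\mathbb Z^D$ are adjacent if their sup-distance is one. The following is a finite-range version of the lattice-animal bound of Cox et al. (1993) and Martin (2002).

**Lemma E.1.** Let $\Lambda\subset\mathbb Z^D$ be finite, and let $(E_Q)_{Q\in\Lambda}$ be events of probability at most $p\in(0,1]$. Suppose that every subfamily whose indices are at pairwise sup-distance at least $m$ is independent. With probability at least $1-\epsilon$, every connected $\mathcal A\subset\Lambda$ satisfies
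$$\sum_{Q\in\mathcal A}\mathbf 1_{E_Q}\le m^D\Big(C_D\big(p^{1/D}|\mathcal A|+1\big)+\log\frac{m^D|\Lambda|}\epsilon\Big).$$

*Proof.* Partition $\mathbb Z^D$ into blocks of side $H=\lceil p^{-1/D}\rceil$. A connected set $\mathcal A$ is covered by a walk inside it of at most $2|\mathcal A|$ steps. Record the block occupied at steps $0,H,2H,\dots$. This gives a sequence of $J\le2p^{1/D}|\mathcal A|+1$ blocks in which consecutive terms are equal or adjacent. There are at most $|\Lambda|3^{DJ}$ such sequences of length $J$.

Let $U$ be the part of $\Lambda$ lying in the recorded blocks and their neighbors. Then $\mathcal A\subset U$ and $p|U|\le6^DJ$. Split $U$ into its $m^D$ residue classes modulo $m$. Within one class the events are independent, so the number $S$ of them that occur satisfies $\mathbb Ee^S\le\exp((e-1)6^DJ)$. For a large enough $C'_D$, Markov's inequality gives
$$\mathbb P(S>C'_DJ+s)\le e^{-s}\,3^{-DJ}\,2^{-J}.$$
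Take $s=\log(m^D|\Lambda|/\epsilon)$ and sum over the classes, the sequences and $J\ge1$. ∎
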